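# A short proof of the error bound for averaged Temporal Difference learning

Claude

*Autonomous unpublished manuscript*

## Annotation

Horbach [4] bounded the mean squared error of Polyak–Ruppert averaged TD(0) by the asymptotically exact leading term plus three explicit remainders. We derive this theorem from one telescoping sum and the orthogonality of martingale differences. The argument needs no perturbation expansion, no products of random matrices and no estimate of the last iterate. It removes one remainder and decreases another. The same estimate applies to variance-reduced TD (VRTD). A two-state example shows that the VRTD bounds stated in [4] miss a term when the epoch does not start at the solution, and we prove them with this term restored.

## Keywords

Temporal Difference Learning, Policy Evaluation, Polyak–Ruppert Averaging, Variance Reduction

## 1 Introduction

Policy evaluation asks for the value function of a fixed policy in a Markov decision process with discount factor $\gamma\in[0,1)$. Under linear function approximation the value of a state $s$ is modelled by $\psi(s)^\top\theta$, where $\psi(s)\in\mathbb R^d$. The target $\theta_*$ solves the projected Bellman equation $\bar A\theta_*=\bar b$. The TD(0) algorithm approaches it through noisy observations of $\bar A$ and $\bar b$.

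The principal result of [4], its Theorem 1, is a finite-time bound for the averaged iterates with leading term $\sqrt{\operatorname{Tr}(\Sigma_\infty)/n}$, where $\Sigma_\infty$ is the asymptotic covariance. The proof there expands the error three times and uses eight lemmas and two imported stability results. Theorems 2 and 3 of [4] repeat the construction for VRTD.

The contributions of this work are as follows.

- **Short proof.** We prove Theorem 1 of [4] in full. The averaged error is a sum of martingale differences, so the multiplicative noise has to be controlled only in total over time. Telescoping the squared error bounds this total.
- **Sharper bound.** The remainder of order $\eta^{3/2}$, which does not decay with $n$, disappears. The remainder of order $\sqrt{\eta/n}$ becomes smaller.
- **Corrected VRTD bounds.** An epoch of VRTD is a TD(0) recursion with a different noise, so it needs no separate analysis. We recover Theorem 2 of [4] for an epoch started at $\theta_*$. For general starting points Theorems 2 and 3 of [4] are false as stated. We give a counterexample and prove corrected versions.

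## 2 Literature review

Polyak and Juditsky [11] wrote the averaged error as a sum of noise terms with deterministic matrix weights. We use their representation. Wu et al. [13] apply it to TD learning, and Butyrin et al. [2] use it to express the covariance of the average through second moments of the individual iterates.

The shortest route to a comparable bound known to us is summation by parts [9, 3], as presented by Samsonov et al. [12, Theorem 1]. It combines a martingale estimate, a last-iterate bound and the stability of random matrix products. It also leaves a boundary term of order $1/n$, where the theorem of [4] has a term of order $n^{-3/2}$. Of these three ingredients we keep only the first, and no boundary term appears.

The remaining tools are also known. The second-moment inequality in Proposition 1 underlies the universal step size of Lakshminarayanan and Szepesvári [7] and the analysis of variance-reduced TD by Mustafin et al. [10]. Telescoping the squared error is standard in stochastic optimization [5] and was used for TD in [1, 10]. There it bounds the error of the output directly. Here it bounds only the multiplicative noise, which keeps the leading term exact. What we claim is this combination and its consequences.

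Kobeissi and Berthier [6] obtain bounds for the value-function error that do not depend on the conditioning of the features, and they also treat larger step sizes. Those bounds are not stated in terms of $\Sigma_\infty$. The VRTD algorithm and the auxiliary point used in Section 4.2 are due to Li, Lan and Pananjady [8].

## 3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L_2}=\mathbb E^{1/2}\|X\|^2$. The decision process is finite, so all moments below exist. An observation $Z_t=(s_t,r_t,s_t')$ consists of a state, a reward and the next state. Put

$$A_t=\psi(s_t)\{\psi(s_t)-\gamma\psi(s_t')\}^\top,\qquad b_t=r_t\psi(s_t),\qquad \bar A=\mathbb EA_1,\qquad \bar b=\mathbb Eb_1,$$

$$\tilde A_t=A_t-\bar A,\qquad V_A=\mathbb E\|\tilde A_1\|^2,\qquad q(u)=u^\top\bar Au,\qquad G=I-\eta\bar A,$$

where $\eta$ is the step size. The matrix $\bar A$ is invertible under the assumptions below. With $\theta_*=\bar A^{-1}\bar b$, define the centered noise and its covariances by

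$$\varepsilon_t=A_t\theta_*-b_t,\qquad \Sigma_\varepsilon=\mathbb E[\varepsilon_1\varepsilon_1^\top],\qquad \Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}.$$

For a contraction rate $a>0$, the quantity $C(n,\eta)$ of [4] is the geometric sum

$$C(n,\eta)=\sum_{m=1}^n\left(2e^{-a\eta m/2}+e^{-a\eta m}\right).$$

We set $c_n=\sqrt{1+C(n,\eta)/n}$. Thus $nc_n^2=\sum_{m=1}^n(1+e^{-a\eta m/2})^2$ and $c_n\le2$.

## 4 Main results

### 4.1 Bounds for TD(0)

The averaged TD(0) algorithm is

$$\theta_t=\theta_{t-1}-\eta(A_t\theta_{t-1}-b_t),\qquad \hat\theta_n=\frac1n\sum_{t=1}^n\theta_t. \tag{1}$$

**TD1.** *The observations $Z_t$ are i.i.d. transitions under the policy, with $s_t$ drawn from the stationary distribution. In particular, $s_t$ and $s_t'$ have the same law.*

**TD2.** *The features satisfy $\|\psi(s)\|\le1$, and $\Sigma_\psi=\mathbb E[\psi(s_1)\psi(s_1)^\top]$ is positive definite.*

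Throughout, $0<\eta\le1/4$, and $a>0$ is any number such that

$$\|G\|\le1-\eta a. \tag{2}$$

These conditions cover the setting of [4]. Its assumption A3 is used there with $p=2$ and prefactor $\varkappa_2=1$. That assumption requires $\eta<1/4$, and for a single step it reads

$$\|(I-\eta A_1)u\|_{L_2}\le(1-\eta a)\|u\|\qquad\text{for all }u\in\mathbb R^d. \tag{3}$$

By Jensen's inequality, (3) implies (2). Since $u^\top Gu=\|u\|^2-\eta q(u)$, condition (2) gives

$$q(u)\ge a\|u\|^2,\qquad\text{and hence}\qquad\|\bar A^{-1}\|\le1/a. \tag{4}$$

Finally, let $\nu=\min\{2,V_A/a\}$.

**Theorem 1.** *Assume TD1, TD2 and (2). As in [4], let $\theta_0=\theta_*$. Then for every $n\ge1$*

$$\|\hat\theta_n-\theta_*\|_{L_2}\le\frac{c_n\sqrt{\operatorname{Tr}(\Sigma_\infty)}}{\sqrt n}+\frac{\sqrt{2\eta\nu\operatorname{Tr}(\Sigma_\varepsilon)}}{a\sqrt n}. \tag{5}$$

*In particular, if $\Sigma_\varepsilon\neq0$, then*

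$$\|\hat\theta_n-\theta_*\|_{L_2}\le\frac{\sqrt{\operatorname{Tr}(\Sigma_\infty)}}{\sqrt n}+\frac{\|\Sigma_\infty\|\,d\,C(n,\eta)}{2n^{3/2}\sqrt{\operatorname{Tr}(\Sigma_\infty)}}+\eta^{1/2}\frac{\sqrt2\sqrt{\operatorname{Tr}(\Sigma_\varepsilon)}\,V_A^{1/2}}{a^{3/2}\sqrt n}. \tag{6}$$

Theorem 1 of [4] is (6) with $2$ in place of $\sqrt2$ and with an additional nonnegative term of order $\eta^{3/2}$.

The proof uses one property of the TD matrices.

**Proposition 1.** *Under TD1 and TD2, $\mathbb E\|A_1u\|^2\le2q(u)$ for all $u\in\mathbb R^d$. If (2) holds, then also $\mathbb E\|\tilde A_1u\|^2\le\nu q(u)$.*

*Proof.* Let $X=\psi(s_1)^\top u$ and $X'=\psi(s_1')^\top u$. Since $\|\psi\|\le1$ and $\mathbb EX'^2=\mathbb EX^2$,

$$\mathbb E\|A_1u\|^2\le\mathbb E(X-\gamma X')^2\le2\mathbb EX^2-2\gamma\mathbb E[XX']=2q(u).$$

Centering does not increase the second moment, so $\mathbb E\|\tilde A_1u\|^2\le 2q(u)$. Also $\mathbb E\|\tilde A_1u\|^2\le V_A\|u\|^2\le(V_A/a)q(u)$ by (4). □

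*Proof of Theorem 1.* The error $x_t=\theta_t-\theta_*$ satisfies

$$x_t=x_{t-1}-\eta(A_tx_{t-1}+\varepsilon_t),\qquad x_0=0, \tag{7}$$

and $Z_t$ is independent of $x_{t-1}$. Square (7), then use Proposition 1 and $4\eta^2\le\eta$:

$$\begin{aligned}\mathbb E\|x_t\|^2-\mathbb E\|x_{t-1}\|^2&\le-2\eta\,\mathbb Eq(x_{t-1})+2\eta^2\,\mathbb E\|A_tx_{t-1}\|^2+2\eta^2\operatorname{Tr}(\Sigma_\varepsilon)\\&\le-\eta\,\mathbb Eq(x_{t-1})+2\eta^2\operatorname{Tr}(\Sigma_\varepsilon).\end{aligned}$$

The left-hand sides sum to $\mathbb E\|x_n\|^2\ge0$, so

$$\sum_{t=1}^n\mathbb Eq(x_{t-1})\le2\eta n\operatorname{Tr}(\Sigma_\varepsilon). \tag{8}$$

Now write (7) as $x_t=Gx_{t-1}-\eta(\varepsilon_t+\tilde A_tx_{t-1})$. Unrolling and summing gives

$$\sum_{t=1}^nx_t=-\sum_{t=1}^nQ_t\varepsilon_t-\sum_{t=1}^nQ_t\tilde A_tx_{t-1},\qquad Q_t=\eta\sum_{j=0}^{n-t}G^j=(I-G^{n-t+1})\bar A^{-1}. \tag{9}$$

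Each sum on the right consists of martingale differences, so its terms are orthogonal in $L_2$. The second formula for $Q_t$ and (2) give

$$\mathbb E\Big\|\sum_{t=1}^nQ_t\varepsilon_t\Big\|^2\le\sum_{m=1}^n(1+\|G\|^m)^2\,\mathbb E\|\bar A^{-1}\varepsilon_1\|^2\le nc_n^2\operatorname{Tr}(\Sigma_\infty).$$

The first formula gives $\|Q_t\|\le1/a$. Hence, by Proposition 1 and (8),

$$\mathbb E\Big\|\sum_{t=1}^nQ_t\tilde A_tx_{t-1}\Big\|^2\le\frac{\nu}{a^2}\sum_{t=1}^n\mathbb Eq(x_{t-1})\le\frac{2\eta\nu n\operatorname{Tr}(\Sigma_\varepsilon)}{a^2}.$$

Minkowski's inequality in (9) proves (5). For (6), use $c_n\le1+C(n,\eta)/(2n)$, $\operatorname{Tr}(\Sigma_\infty)\le d\|\Sigma_\infty\|$ and $\nu\le V_A/a$. □

**Remark 1.** The particular form of $\varepsilon_t$ played no role. The bound (5) holds for the average of (7) whenever $\varepsilon_t$ is a fixed centered function of $Z_t$, with $\Sigma_\varepsilon$ and $\Sigma_\infty$ computed from that function.

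Two explicit rates appear in [4], namely $a_0=(1-\gamma)\lambda_{\min}(\Sigma_\psi)$ and $a_0/2$. The next statement shows that Theorem 1 holds with either one, under TD1 and TD2 alone.

**Proposition 2.** *Under TD1 and TD2, condition (2) holds with $a=a_0$, and (3) holds with $a=a_0/2$.*

*Proof.* Let $u,v$ be unit vectors and $S=I-\eta(1-\gamma)\Sigma_\psi$. The matrix $I-\eta\Sigma_\psi$ is positive semidefinite, so each of the two terms below is at most the mean of the corresponding quadratic terms:

$$v^\top Gu=v^\top(I-\eta\Sigma_\psi)u+\eta\gamma\,\mathbb E[(v^\top\psi(s_1))(u^\top\psi(s_1'))]\le\tfrac12(v^\top Sv+u^\top Su)\le1-\eta a_0.$$

This is (2). By Proposition 1 and (4),

$$\mathbb E\|(I-\eta A_1)u\|^2\le1-2\eta(1-\eta)q(u)\le1-\eta a_0\le(1-\eta a_0/2)^2.\qquad\square$$

### 4.2 Bounds for VRTD

The algorithm takes an input $\hat\theta_0\in\mathbb R^d$. Epoch $k$ starts at $\theta_{k,0}=\hat\theta_{k-1}$. It draws a fresh batch of $N$ observations, marked by primes, and computes $\hat g=\frac1N\sum_{i=1}^N(A_i'\theta_{k,0}-b_i')$. With $n$ further fresh observations it sets

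$$\theta_{k,t}=\theta_{k,t-1}-\eta\{A_t(\theta_{k,t-1}-\theta_{k,0})+\hat g\},\qquad\hat\theta_k=\frac1n\sum_{t=1}^n\theta_{k,t}. \tag{10}$$

This is the average analysed in the proof of [4, Theorem 2]. Define

$$\rho=\frac1{\eta an}+\sqrt{\frac{V_A}{n}}\left(c_n\|\bar A^{-1}\|+\frac{\sqrt{2\eta\nu}}{a}\right),$$

$$W=(1+\rho)\sqrt{\frac{\operatorname{Tr}(\Sigma_\infty)}N},\qquad Y=\rho+(1+\rho)\|\bar A^{-1}\|\sqrt{\frac{V_A}N}.$$

**Theorem 2.** *Assume TD1, TD2 and (3). Conditionally on $\theta_{k,0}$,*

$$\|\hat\theta_k-\theta_*\|_{L_2}\le W+Y\|\theta_{k,0}-\theta_*\|.$$

*Proof.* Put $\Delta=\theta_{k,0}-\theta_*$, $u=\bar A^{-1}\hat g$ and $\theta_k'=\theta_{k,0}-u$. The vector

$$w=\theta_k'-\theta_*=\Delta-u=-\frac1N\sum_{i=1}^N\bar A^{-1}(\varepsilon_i'+\tilde A_i'\Delta)$$

is an average of centered i.i.d. vectors. Therefore

$$\|w\|_{L_2}\le\frac{\sqrt{\operatorname{Tr}(\Sigma_\infty)}+\|\bar A^{-1}\|\sqrt{V_A}\,\|\Delta\|}{\sqrt N}.$$

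Condition on the batch, so that $u$ is fixed. By (10), the sequence $x_t=\theta_{k,t}-\theta_k'$ satisfies

$$x_t=x_{t-1}-\eta(A_tx_{t-1}-\tilde A_tu),\qquad x_0=u.$$

Write $x_t=f_t+y_t$, where $f_t=(I-\eta A_t)f_{t-1}$ with $f_0=u$, and $y_t$ solves (7) with the noise $-\tilde A_tu$. By (3), $\|f_t\|_{L_2}\le(1-\eta a)^t\|u\|$. Remark 1 applies to $y_t$, and the two traces in (5) are then at most $\|\bar A^{-1}\|^2V_A\|u\|^2$ and $V_A\|u\|^2$. Together these bounds give $\|\hat\theta_k-\theta_k'\|_{L_2}\le\rho\|u\|$.

Averaging over the batch and using $u=\Delta-w$, we obtain

$$\|\hat\theta_k-\theta_*\|_{L_2}\le\rho\|\Delta\|+(1+\rho)\|w\|_{L_2}\le W+Y\|\Delta\|.\qquad\square$$

Appendix A checks that this bound is at most the right-hand side of [4, Theorem 2] plus the single term

$$\frac{3\sqrt{V_A}}{a\sqrt n}\,\|\theta_{k,0}-\theta_*\|. \tag{11}$$

In particular, it implies that theorem when $\theta_{k,0}=\theta_*$.

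**Theorem 3.** *Under the same assumptions, for every $K\ge1$,*

$$\|\hat\theta_K-\theta_*\|_{L_2}\le Y^K\|\theta_{1,0}-\theta_*\|+W\sum_{k=0}^{K-1}Y^k.$$

*Proof.* Taking the $L_2$ norm of the conditional bound in Theorem 2 gives $\|\hat\theta_k-\theta_*\|_{L_2}\le W+Y\|\hat\theta_{k-1}-\theta_*\|_{L_2}$. Iterate over $k$. □

### 4.3 A two-state example

We show that a term of the order of (11) is necessary. Take two states, all transition probabilities equal to $1/2$, and

$$\psi(1)=1,\qquad\psi(2)=-1,\qquad r_t=1,\qquad\gamma=1/2.$$

Then $\bar A=1$, $\theta_*=0$ and $\Sigma_\psi=\Sigma_\varepsilon=1$, while $\tilde A_t=\pm1/2$ with equal probabilities. Since $|1-\eta A_t|\le1-\eta/2$, all assumptions of [4] hold, with either $a=1/2$ or $a=1/4$.

**Proposition 3.** *In this example, let $\theta_{1,0}=1$ and $n\ge8/\eta$. Then $\|\hat\theta_1-\theta_*\|_{L_2}\ge1/\sqrt{8n}$ for every batch size $N$.*

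*Proof.* Let $z_t$ be the expectation of $\theta_{1,t}$ over the batch, with the other observations held fixed. Since $\mathbb E\hat g=1$, equation (10) gives

$$z_t=Gz_{t-1}-\eta\tilde A_t(z_{t-1}-1),\qquad z_0=1,\qquad G=1-\eta.$$

Thus $\mathbb Ez_t=G^t$. Summing as in (9) and using orthogonality,

$$\begin{aligned}\operatorname{Var}\Big(\sum_{t=1}^nz_t\Big)&=\frac14\sum_{t=1}^n(1-G^{n-t+1})^2\,\mathbb E(z_{t-1}-1)^2\\&\ge\frac14\sum_{t=1}^n(1-G^{n-t+1})^2(1-G^{t-1})^2\\&\ge\frac14\sum_{t=1}^n(1-2G^{n-t+1}-2G^{t-1})\ge\frac14\Big(n-\frac4\eta\Big)\ge\frac n8.\end{aligned}$$

By Jensen's inequality, $\mathbb E\hat\theta_1^2\ge n^{-2}\,\mathbb E(\sum_tz_t)^2\ge1/(8n)$. □

As $N\to\infty$, the bound of [4, Theorem 2] tends to $1/(\eta an)$ in this example. The bound of [4, Theorem 3] with $K=1$ tends to $2/(\eta an)$. Both therefore fail when $n>32/(\eta a)^2$ and $N$ is large, for every admissible step size.

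The discrepancy arises in the proofs of Lemmas 8 and 9 of [4], where the formula for $\theta_k'-\theta_*$ is used for $\theta_k'-\theta_{k,0}$. The first vector vanishes as $N\to\infty$, whereas the second tends to $\theta_*-\theta_{k,0}$.

## 5 Conclusion

The TD(0) bound of [4] follows, in a stronger form, from the telescoped inequality (8) and the representation (9). The argument does not depend on the form of the additive noise, so it also yields the VRTD bounds, with the correction that Proposition 3 shows to be needed. Independence of the observations is used in both steps, and Markovian sampling is not covered.

## A Comparison of the VRTD bounds

Abbreviate $\delta=\|\theta_{k,0}-\theta_*\|$, $B=\|\bar A^{-1}\|$ and $\tau=\sqrt{\operatorname{Tr}(\Sigma_\infty)}$. Put

$$\omega_0=\frac{\tau+B\sqrt{V_A}\,\delta}{\sqrt N},\qquad\omega=\frac{B\sqrt{\operatorname{Tr}(\Sigma_\varepsilon)}+B\sqrt{V_A}\,\delta}{\sqrt N},$$

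so that $\omega_0\le\omega$. The bound of [4, Theorem 2] has eleven nonnegative terms. The first nine add up to

$$R=\frac{\delta}{\eta an}+\omega\left(1+\frac1{\eta an}+\frac{2\sqrt{2\eta}\,V_A}{a^{3/2}\sqrt n}\right)+\frac{\sqrt{2V_A}\,B}{\sqrt{nN}}\left(\tau+\frac{\|\Sigma_\infty\|\,d\,C(n,\eta)}{2n\tau}+\frac{2\sqrt{V_A}\,\delta}{a}\right).$$

Our bound equals $W+Y\delta=\rho\delta+(1+\rho)\omega_0$. From $c_nB\le2/a$ and $2\eta\nu\le1$ we get

$$\rho\delta\le\frac\delta{\eta an}+\frac{3\sqrt{V_A}\,\delta}{a\sqrt n}.$$

From $\nu\le V_A/a$ and $\omega_0\le\omega$ we get

$$(1+\rho)\omega_0\le\omega\left(1+\frac1{\eta an}+\frac{\sqrt{2\eta}\,V_A}{a^{3/2}\sqrt n}\right)+\frac{\sqrt{V_A}\,B}{\sqrt{nN}}\left(c_n\tau+c_nB\sqrt{V_A}\,\delta\right).$$

In the last bracket, use $c_nB\le2/a$ and $c_n\tau\le\tau+\|\Sigma_\infty\|\,d\,C(n,\eta)/(2n\tau)$. Adding the two displays then gives

$$W+Y\delta\le R+\frac{3\sqrt{V_A}\,\delta}{a\sqrt n},$$

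which is the comparison stated in (11).
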